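# Linear Fractional Representations of Anti-Symmetric Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The optimality conditions of a linear fractional vector optimization problem are anti-symmetric affine variational inequalities (AVIs). We ask which anti-symmetric AVIs arise in this way when countably many criteria and absolutely convergent scalarizations are allowed. On a generalized polyhedral convex set, they are those whose bilinear form vanishes on the lineality space. On a bounded convex set with nonempty interior in a Banach space, the answer depends only on the operator; in a Hilbert space, exactly the Hilbert–Schmidt operators occur. For such sets, some anti-symmetric operator fails to occur in every infinite-dimensional reflexive space with an unconditional basis. Among spaces with a symmetric basis, all of them occur only in $\ell_1$ and $c_0$, up to isomorphism. Nevertheless, we construct a space with an unconditional basis, not isomorphic to $\ell_1$ and containing no copy of $c_0$, in which all of them occur.

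**Keywords:** Anti-symmetric affine variational inequality, Linear fractional vector optimization, Generalized polyhedral convex set, Hilbert–Schmidt operator, Unconditional basis

## 1 Introduction

Linear fractional vector optimization has been studied by Choo and Atkins [1], Malivert [2], and many others; see [3, Chapter 8]. Yen and Phuong [4] observed that its optimality conditions are affine variational inequalities (AVIs) with skew-symmetric matrices, and derived connectedness and stability results from this fact. Yen and Yang [5] carried the theory to normed spaces. For finitely many criteria on a generalized polyhedral convex set, they showed that the efficient solution set is a union of solution sets of anti-symmetric AVIs [5, Theorem 3.1 and Proposition 4.2]. Local error bounds for AVIs on Hilbert spaces were later obtained in [6].

Little seems to be known in the opposite direction. The closest result we know is due to Hieu [7, Remark 3.3]. He found an unconstrained skew-symmetric bicriteria variational inequality whose solution set is not that of an unconstrained bicriteria linear fractional problem.

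Our purpose is to find out how far [5, Proposition 4.2] can be reversed. Finitely many criteria give only operators of finite rank, so we allow countably many. On generalized polyhedral convex sets we obtain a complete answer, and the additional criteria turn out to give nothing new. On bounded convex sets with nonempty interior in a Banach space, the question becomes one of factorization through $\ell_1$.

The two main results concern the latter setting. The first (Theorem 3.3) shows that the full converse fails in every infinite-dimensional reflexive space with an unconditional basis, and that it singles out $\ell_1$ and $c_0$ among the spaces with a symmetric basis. One might then expect $\ell_1$, $c_0$, and $\ell_1\oplus c_0$ to be the only candidates with an unconditional basis. This is what happens for the related property that all operators into $\ell_2$ are 2-summing (Rudelson [8]). The second main result (Theorem 4.1) is an example showing that this expectation is false.

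Several ideas come from Banach space theory. The link between Hilbert–Schmidt operators and factorization through $\ell_1$ is classical (see Lindenstrauss and Pełczyński [9]), and Theorem 3.1 applies it to our problem. Khintchine's inequality is used in the manner of [9, 10]. The study of sums of basis vectors follows the pattern of [11, 12]. The iterated averages in our example were suggested by Tsirelson's space [13].

Section 2 defines and characterizes linear fractional representations. Lower bounds are proved in Sect. 3, the example is constructed in Sect. 4, and Sect. 5 lists the questions left open.

## 2 Linear Fractional Representations on Normed Spaces

Let $X$ be a real normed space with dual $X^*$. Throughout, $M:X\to X^*$ is a bounded linear operator that is *anti-symmetric*, i.e., $\langle Mx,y\rangle=-\langle My,x\rangle$ for all $x,y$. For $q\in X^*$ and a nonempty convex set $K\subset X$, we denote by $\mathrm{AVI}(M,q,K)$ the problem of finding $x\in K$ with
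$$\langle Mx+q,y-x\rangle\ge 0\quad\forall y\in K.$$
Unlike [5], we keep this name when $K$ is not generalized polyhedral.

A *linear fractional criterion* on $K$ is a quotient $f_j=a_j/b_j$ of continuous affine functions on $X$, with $b_j>0$ on $K$. Put
$$\omega_j(x,y)=a_j(y)b_j(x)-a_j(x)b_j(y)=b_j(x)b_j(y)\big(f_j(y)-f_j(x)\big).\tag{1}$$
If $u_j^*$ and $v_j^*$ are the linear parts of $a_j$ and $b_j$, then $\omega_j(x,y)=\langle b_j(x)u_j^*-a_j(x)v_j^*,y-x\rangle$. So the optimality condition of [5, Theorem 3.1] reads $\sum_j\xi_j\omega_j(x,y)\ge0$ for all $y\in K$.

**Definition 2.1.** A *linear fractional representation* of $\mathrm{AVI}(M,q,K)$ is a finite or countable family of linear fractional criteria on $K$, with weights $\xi_j>0$, such that
$$\langle Mx+q,y-x\rangle=\sum_j\xi_j\,\omega_j(x,y)\quad\forall x,y\in K,\tag{2}$$
where the series converges absolutely.

**Remark 2.1.** Absolute convergence just says that the order of the criteria is irrelevant. By (1) and (2), every solution of the AVI is an efficient solution of $\min\{(f_j(x))_j: x\in K\}$. After rescaling the numerators, we may assume that $\xi_j=1$ for all $j$, and we do so below.

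First, let $K$ be a nonempty generalized polyhedral convex set:
$$K=\{x\in L:\ \langle x_i^*,x\rangle\le\alpha_i,\ i=1,\dots,m\},\tag{3}$$
where $L$ is a translate of a closed linear subspace $L_0$. Its lineality space is $X_0=\{v\in L_0:\langle x_i^*,v\rangle=0\ \forall i\}$.

**Theorem 2.1.** *For $K$ given by* (3), *the following are equivalent:*

(a) *$\mathrm{AVI}(M,q,K)$ has a linear fractional representation;*

(b) *$\langle Mu,v\rangle=0$ for all $u,v\in X_0$;*

(c) *$\mathrm{AVI}(M,q,K)$ has a representation with at most $m+1$ criteria.*

*The number $m+1$ cannot be lowered in general.*

**Proof** Fix $x_0\in K$. By anti-symmetry,
$$\langle Mx+q,y-x\rangle=\langle M(x-x_0),y-x_0\rangle+\langle Mx_0+q,y-x\rangle.\tag{4}$$
Assume (a). Each $b_j$ is positive on $x_0+X_0$, hence constant there. So for $u,v\in X_0$ the number $\omega_j(x_0+u,x_0+v)$ depends only on $v-u$. Comparing the pairs $(u,v)$ and $(0,v-u)$ in (2) and (4) gives (b).

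Assume (b). Renumber the constraints so that the restrictions of $x_1^*,\dots,x_d^*$ to $L_0$ form a basis of the span of all $m$ restrictions. Choose $z_1,\dots,z_d\in L_0$ with $\langle x_i^*,z_k\rangle=\delta_{ik}$, and for $i\le d$ put
$$\varphi_i(x)=\langle x_i^*,x-x_0\rangle,\qquad c_i(x)=\Big\langle Mz_i,\ x-x_0-\tfrac12\sum_{k\le d}\varphi_k(x)z_k\Big\rangle .$$
For $x\in L$ we have $x-x_0-\sum_k\varphi_k(x)z_k\in X_0$. Expanding and using (b), we get
$$\langle M(x-x_0),y-x_0\rangle=\sum_{i\le d}\big[c_i(y)\varphi_i(x)-c_i(x)\varphi_i(y)\big]\quad\forall x,y\in L.$$
The functions $b_i=1+\alpha_i-x_i^*$ are positive on $K$, and $\varphi_i=b_i(x_0)-b_i$. By (4), identity (2) holds with $a_i=-c_i$ for $1\le i\le d$, together with $b_0=1$ and $a_0=Mx_0+q+\sum_i b_i(x_0)c_i$. This proves (c), which clearly implies (a).

For the last assertion, take $K=\{(s,t,r)\in\mathbb R^m\times\mathbb R^m\times\mathbb R: s\ge0\}$ and
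$$\langle M(s,t,r),(s',t',r')\rangle=s\cdot t'-s'\cdot t,\qquad \langle q,(s,t,r)\rangle=r.$$
Since $K$ has interior points, a finite identity (2) holds on the whole space. After homogenization, its left-hand side is a bilinear form of rank $2m+2$, while each $\omega_j$ has rank at most 2. □

The obstruction in Theorem 2.1 comes from the lines contained in $K$. We now turn to bounded sets. Consider pairs of bounded linear operators $U:X\to\ell_1$ and $V:X\to\ell_\infty$ such that
$$\langle Mx,y\rangle=\langle Vx,Uy\rangle-\langle Vy,Ux\rangle\quad\forall x,y\in X.\tag{5}$$
Let $\kappa(M)$ be the infimum of $\|U\|\|V\|$ over these pairs, with $\inf\emptyset=\infty$. Put
$$\kappa(X)=\sup\{\kappa(M):\ M\text{ anti-symmetric},\ \|M\|\le1\}.$$

**Theorem 2.2.** *Let $X$ be a Banach space, $K\subset X$ a bounded convex set with nonempty interior, and $q\in X^*$. Then $\mathrm{AVI}(M,q,K)$ has a linear fractional representation if and only if $\kappa(M)<\infty$.*

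**Proof** A translation changes only $q$, so we may assume that $K$ contains the closed ball of radius $\rho>0$ about $0$.

Suppose that a representation is given. Replacing $(a_j,b_j)$ by $\big(b_j(0)a_j-a_j(0)b_j,\ b_j/b_j(0)\big)$ does not change $\omega_j$. Hence we may assume that $a_j=u_j^*$ and $b_j=1+v_j^*$ with $u_j^*,v_j^*\in X^*$. Then
$$\omega_j(x,y)=\langle u_j^*,y-x\rangle+\langle v_j^*,x\rangle\langle u_j^*,y\rangle-\langle v_j^*,y\rangle\langle u_j^*,x\rangle.\tag{6}$$
Positivity of $b_j$ gives $\|v_j^*\|\le1/\rho$, so $Vx=(\langle v_j^*,x\rangle)_j$ is a bounded operator into $\ell_\infty$. Taking $x=0$ in (2), we see that $\sum_j\langle u_j^*,y\rangle$ converges absolutely to $\langle q,y\rangle$ for all $y\in K$, and thus for all $y\in X$. By the Banach–Steinhaus theorem, $Uy=(\langle u_j^*,y\rangle)_j$ is a bounded operator into $\ell_1$. Summing (6) yields (5) on $K\times K$, hence everywhere.

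Conversely, let (5) hold, and let $u_j^*,v_j^*$ $(j\ge1)$ be the coordinates of $U,V$. Replacing $(U,V)$ by $(tU,V/t)$ with $t$ large, we may assume that $|v_j^*|\le1/2$ on $K$. By (6), the criteria $u_j^*/(1+v_j^*)$ and the linear criterion $y\mapsto\langle q,y\rangle-\sum_j\langle u_j^*,y\rangle$ form a representation. □

**Remark 2.2.** If $K$ contains the closed unit ball, the proof shows that every representation satisfies
$$\sup_{\|y\|\le1}\sum_j\xi_j|\omega_j(0,y)|\ge\kappa(M),$$
although the same sum without absolute values is at most $\|q\|$. So a lower bound for $\kappa(M)$ measures unavoidable cancellation among the criteria. This is meaningful even for finitely many criteria on a polytope.

**Definition 2.2.** A Banach space $X$ has the *representation property* iff $\kappa(M)<\infty$ for every anti-symmetric $M:X\to X^*$.

**Proposition 2.1.** *Let $X$ and $Y$ be Banach spaces.*

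(a) *$X$ has the representation property if and only if $\kappa(X)<\infty$.*

(b) *If $R:Y\to X$ and $P:X\to Y$ are bounded linear operators and $PR$ is the identity, then $\kappa(Y)\le\|P\|^2\|R\|^2\kappa(X)$.*

(c) *If $X$ or $X^*$ is isomorphic to $\ell_1$, then $X$ has the representation property.*

**Proof** (a) Clearly $\|M\|\le2\kappa(M)$. Suppose that $\sum_k\kappa(M_k)<\infty$. Choose pairs $(U_k,V_k)$ for $M_k$ with $\|V_k\|\le1$ and $\|U_k\|\le\kappa(M_k)+\varepsilon2^{-k}$. Listing all their coordinates in one sequence and letting $\varepsilon\to0$, we get $\kappa(\sum_kM_k)\le\sum_k\kappa(M_k)$. Thus $\kappa$ is a complete norm on the space where it is finite, and (a) follows from the open mapping theorem.

(b) If $(U,V)$ satisfies (5) for $P^*MP$, then $(UR,VR)$ satisfies (5) for $M$.

(c) If $J:X\to\ell_1$ is an isomorphism, take $U=J$ and $V=\frac12(J^{-1})^*M$. If $J:X^*\to\ell_1$ is an isomorphism, take $U=-\frac12JM$ and $V=(J^{-1})^*|_X$. In both cases $\langle Vx,Uy\rangle=\frac12\langle Mx,y\rangle$. □

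## 3 Lower Bounds

The estimates of this section rest on the following inequality.

**Lemma 3.1.** *For bounded linear operators $U:X\to\ell_1$, $V:X\to\ell_\infty$ and vectors $x_i,y_i\in X$ $(i=1,\dots,n)$,*
$$\sum_i|\langle Vy_i,Ux_i\rangle|\le\sqrt2\,\|U\|\|V\|\ \max_{\varepsilon_i=\pm1}\Big\|\sum_i\varepsilon_ix_i\Big\|\ \max_{\|t\|_2\le1}\Big\|\sum_it_iy_i\Big\|.$$

**Proof** The left-hand side is at most
$$\sum_j\Big(\sum_i(Ux_i)_j^2\Big)^{1/2}\Big(\sum_i(Vy_i)_j^2\Big)^{1/2}.$$
For each $j$, the second factor is at most $\|V\|\max_{\|t\|_2\le1}\|\sum_it_iy_i\|$. By Khintchine's inequality [14], the first is at most $\sqrt2\,\mathbb E|\sum_i\varepsilon_i(Ux_i)_j|$, where the $\varepsilon_i$ are independent random signs. Summing over $j$ completes the proof. □

**Theorem 3.1.** *If $X$ is a Hilbert space and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, then*
$$\frac{1}{2\sqrt2}\|M\|_{HS}\le\kappa(M)\le\frac12\|M\|_{HS}.$$
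*Hence, for a bounded convex set $K$ with nonempty interior, $\mathrm{AVI}(M,q,K)$ has a linear fractional representation if and only if $M$ is Hilbert–Schmidt.*

**Proof** Let (5) hold and let $F\subset X$ be a finite-dimensional subspace. There are orthonormal bases $(e_i)$, $(e_i')$ of $F$ and numbers $s_i\ge0$ with $\langle Ve_k',Ue_i\rangle=s_i\delta_{ik}$. Lemma 3.1 with $x_i=s_ie_i$ and $y_i=e_i'$ gives $(\sum_is_i^2)^{1/2}\le\sqrt2\|U\|\|V\|$. By (5), the compression of $M$ to $F$ has Hilbert–Schmidt norm at most $2\sqrt2\|U\|\|V\|$. As $F$ is arbitrary, the first inequality follows.

If $M$ is Hilbert–Schmidt, then $\langle Mx,y\rangle=\sum_is_i\langle e_i,x\rangle\langle e_i',y\rangle$ for orthonormal systems $(e_i)$, $(e_i')$, with $\sum_i s_i^2=\|M\|_{HS}^2$. Take $Vx=(\langle e_i,x\rangle)_i$ and $Uy=(\frac12s_i\langle e_i',y\rangle)_i$. □

**Remark 3.1.** Let $X$ be an infinite-dimensional Banach space of Rademacher type greater than 1, for instance a uniformly convex one. By [15, 16], the identity of $\ell_2^n$ factors through $X$ with a constant independent of $n$. Theorem 3.1 and Proposition 2.1 then show that $X$ fails the representation property.

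**Theorem 3.2.** *For $n\ge2$, $1\le p\le\infty$, and $\theta=\min\{1/p,\,1-1/p\}$, one has*
$$n^\theta/12\le\kappa(\ell_p^n)\le n^\theta/2.$$

**Proof** For the upper bound, take $Uy=y$, $Vx=\frac12Mx$ if $p\le2$, and $Uy=-\frac12My$, $Vx=x$ if $p\ge2$.

For the lower bound, let $d$ be the largest power of 2 with $2d\le n$, so that $d>n/4$. By Proposition 2.1(b), it suffices to work in $\ell_p^{2d}$, whose elements we write as $x=(x',x'')$. For an orthogonal $d\times d$ matrix $H$, define
$$\langle Mx,y\rangle=Hx'\cdot y''-Hy'\cdot x''.$$
Then $\|M\|\le2\eta$, where $\eta$ is the norm of $H:\ell_p^d\to(\ell_p^d)^*$. If (5) holds, then
$$d=\sum_i\langle M(e_i,0),(0,He_i)\rangle=\sum_i\langle V(H^Te_i,0),U(0,e_i)\rangle-\sum_i\langle V(0,He_i),U(e_i,0)\rangle.$$
Lemma 3.1 gives $d\le2\sqrt2\,\kappa(M)\,d^{1/p}\beta$, where $\beta=d^{\max\{0,\,1/p-1/2\}}$.

If $p\ge2$, take $H=I$, for which $\eta=d^{1-2/p}$. If $p\le2$, take the normalized Walsh matrix, whose entries are $\pm d^{-1/2}$; then $\eta\le d^{1/2-1/p}$ by the Riesz–Thorin theorem. In both cases $\kappa(M)/\|M\|\ge d^\theta/(4\sqrt2)\ge n^\theta/12$. □

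Remark 3.1 does not cover reflexive spaces such as Tsirelson's space or its dual. To reach them we use bases, with the terminology of [17]. For a normalized basis $(e_i)$, we write $x=\sum_ix_ie_i$, denote the coordinate functionals by $e_i^*$, and put $e_\sigma=\sum_{i\in\sigma}e_i$ for finite $\sigma\subset\mathbb N=\{1,2,\dots\}$. The basis is *1-unconditional* iff the norm does not increase when the moduli of the coordinates do not increase. It is *democratic* iff there is $C$ with $\|e_\sigma\|\le C\|e_\tau\|$ whenever $|\sigma|=|\tau|$.

**Lemma 3.2.** *Let $X$ have a normalized 1-unconditional basis, and let $\kappa(X)<\infty$. Let $\sigma$ be finite, and let $\beta\ge1$ satisfy $\|\sum_{i\in\sigma}t_ie_i\|\le\beta\|t\|_2$ for all $t$. If $g_i\ge0$ and $\sum_{i\in\sigma}g_ix_i^2\le\|x\|^2$ for all $x\in X$, then*
$$\Big\|\sum_{i\in\sigma}g_ie_i^*\Big\|\le(4+23\kappa(X))\,\beta.$$

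**Proof** It suffices to estimate $\sum_{i\in\sigma}g_iw_i$ for $\|w\|\le1$ with all $w_i\ge0$. Note that $g_i,w_i\in[0,1]$. For integers $a,b\ge0$, group together the indices with $g_i\in(2^{-a-1},2^{-a}]$ and $w_i\in(2^{-b-1},2^{-b}]$. Split each group into pairs, leaving out at most one index. The indices left out contribute at most $\sum_{a,b}2^{-a-b}=4$.

For the $l$th pair $(i_l,k_l)$, put $\gamma_l=\min\{g_{i_l},g_{k_l}\}$ and $\tau_l=\min\{w_{i_l},w_{k_l}\}$. This pair contributes at most $8\gamma_l\tau_l$. Define
$$\langle Mx,y\rangle=\sum_l\gamma_l(x_{i_l}y_{k_l}-x_{k_l}y_{i_l}).$$
The Cauchy–Schwarz inequality gives $\|M\|\le1$. If (5) holds, then by Lemma 3.1,
$$\sum_l\gamma_l\tau_l=\sum_l\langle Ve_{i_l},U(\tau_le_{k_l})\rangle-\sum_l\langle Ve_{k_l},U(\tau_le_{i_l})\rangle\le2\sqrt2\,\|U\|\|V\|\beta.$$
Hence $\sum_{i\in\sigma} g_iw_i\le4+16\sqrt2\,\kappa(X)\beta$. □

**Lemma 3.3.** *Let $X$ have a normalized, 1-unconditional, weakly null basis, and let $\kappa(X)<\infty$. Then some subsequence of the basis, after relabelling, satisfies*
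$$\sup\{\|e_\sigma\|:\ |\sigma|\le\min\sigma\}<\infty.\tag{7}$$

**Proof** By Proposition 2.1(b), we may replace $X$ by the closed span of any subsequence. For each $n$, color the $n$-element sets $\sigma$ by the integer part of $\log_2\|e_\sigma\|$. By Ramsey's theorem and diagonalization, we may assume that all $\sigma$ with $|\sigma|=n\le\min\sigma$ have the same color. Let $\varphi(n)$ be the infimum of $\|e_\sigma\|$ over these sets. Then $\varphi$ is nondecreasing, and $\varphi(n)\le\|e_\sigma\|\le2\varphi(n)$ for each such set. Put $s_n=\sum_{k\le n}\varphi(k)^{-2}$.

Take $\sigma=\{n,\dots,2n-1\}$. The $k$th largest of the numbers $|x_i|$, $i\in\sigma$, is at most $\|x\|/\varphi(k)$. So $g_i=1/s_n$ is admissible in Lemma 3.2. We may also take $\beta=2\|e_\sigma\|^{1/2}$. Indeed, if $\|t\|_2\le1$, then the moduli $|t_i|$ exceeding $\|e_\sigma\|^{-1/2}$ have sum at most $\|e_\sigma\|^{1/2}$, and the remaining coordinates form a vector of norm at most $\|e_\sigma\|^{1/2}$. Evaluating $\sum_{i\in\sigma}g_ie_i^*$ at $e_\sigma$, we obtain a constant $C$ such that
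$$n\le C\varphi(n)^{3/2}s_n\quad\forall n.\tag{8}$$

Suppose that $\inf_n\varphi(n)n^{-2/5}>0$. Then $s_n=O(n^{1/5})$, so (8) gives $\varphi(n)\ge cn^{8/15}$ with $c>0$. In particular, $\sum_k\varphi(k)^{-2}<\infty$. Among any $2k-1$ indices, $k$ are at least $k$. Hence the $(2k-1)$th largest of all the $|x_i|$ is at most $\|x\|/\varphi(k)$, and $x\mapsto(x_i)$ is a bounded map from $X$ into $\ell_2$. Therefore
$$\langle Mx,y\rangle=\sum_k(x_{2k-1}y_{2k}-x_{2k}y_{2k-1})$$
defines a bounded operator, which must satisfy (5) for some $U,V$. As $(e_i)$ is weakly null, Schur's theorem gives $\|Ue_i\|_1\to0$. This contradicts $\langle Me_{2k-1},e_{2k}\rangle=1$.

Thus $\inf_n\varphi(n)n^{-2/5}=0$. So there are infinitely many $n$ such that $\varphi(k)\ge\varphi(n)(k/n)^{2/5}$ for all $k\le n$. For these $n$ we have $s_n\le5n\varphi(n)^{-2}$, and (8) gives $\varphi(n)\le25C^2$. Since $\varphi$ is nondecreasing, (7) follows. □

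**Theorem 3.3.** *Let $X$ be an infinite-dimensional Banach space with a normalized unconditional basis $(e_i)$.*

(a) *If $X$ is reflexive, then it fails the representation property.*

(b) *If the basis is democratic and $X$ has the representation property, then either $(e_i)$ is equivalent to the unit vector basis of $c_0$, or each of its subsequences has a further subsequence equivalent to the unit vector basis of $\ell_1$.*

(c) *If the basis is symmetric, then $X$ has the representation property if and only if it is isomorphic to $\ell_1$ or $c_0$.*

**Proof** We renorm $X$ so that the basis, normalized again, is 1-unconditional.

(a) Suppose that $X$ is reflexive and $\kappa(X)<\infty$. The basis is weakly null, so after passing to the span of a subsequence we may assume (7). Let $C$ be the supremum in (7). The $\lceil n/2\rceil$ largest elements of an $n$-element set form a set of the kind occurring in (7). By induction,
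$$\|e_\sigma\|\le C(1+\log_2|\sigma|)\quad\text{for every finite }\sigma\ne\emptyset.$$
If $\|t\|_2\le1$, then at most $4^{a+1}$ coordinates satisfy $2^{-a-1}<|t_i|\le2^{-a}$. Hence $\beta=C\sum_{a\ge0}2^{-a}(2a+3)$ is admissible in Lemma 3.2 for every $\sigma$. Put
$$C_1=(4+23\kappa(X))\beta,\qquad\mathcal F=\{\sigma\subset\mathbb N\text{ finite}:\ \|e_\sigma\|\le2C_1\}.$$
For a finite sum $f=\sum_if_ie_i^*$, let $|f|_{\mathcal F}=\sup_{\sigma\in\mathcal F}\sum_{i\in\sigma}|f_i|$. If $\|x\|\le1$, then $\{i:|x_i|>1/(2C_1)\}\in\mathcal F$, and so
$$\sum_i|f_i|x_i^2\le\frac{\|f\|}{2C_1}+|f|_{\mathcal F}.$$
Lemma 3.2 now yields $\|f\|\le\frac12\|f\|+C_1|f|_{\mathcal F}$. Consequently,
$$(2C_1)^{-1}|f|_{\mathcal F}\le\|f\|\le2C_1|f|_{\mathcal F}.\tag{9}$$

The family $\mathcal F$ is closed under taking subsets. No infinite set has all its finite subsets in $\mathcal F$, since the corresponding basis vectors would span a copy of $c_0$. Hence $\mathcal F$ is a countable compact subset of $\{0,1\}^{\mathbb N}$. The continuous function $\sigma\mapsto\sum_{i\in\sigma}f_i$ on $\mathcal F$ has supremum norm between $\frac12|f|_{\mathcal F}$ and $|f|_{\mathcal F}$. By (9), the closed span of the $e_i^*$ is isomorphic to a subspace of $C(\mathcal F)$.

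Pełczyński and Semadeni [18] proved that, for a countable compact space $\mathcal F$, every infinite-dimensional closed subspace of $C(\mathcal F)$ contains a copy of $c_0$. This contradicts the reflexivity of $X^*$.

(b) If some subsequence is weakly null, then Lemma 3.3 provides sets $\sigma$ of every cardinality with uniformly bounded $\|e_\sigma\|$. By democracy, $\sup_\sigma\|e_\sigma\|<\infty$, so the basis is equivalent to that of $c_0$. Otherwise, each subsequence has a further subsequence on which $|\langle x^*,e_i\rangle|\ge1$ for some $x^*\in X^*$. Along it, unconditionality gives $\sum_i|t_i|\le\|x^*\|\,\|\sum_it_ie_i\|$.

(c) A symmetric basis is democratic and equivalent to each of its subsequences [17, Sect. 3.a]. So necessity follows from (b). Sufficiency follows from Proposition 2.1(c). □

## 4 A Further Space with the Representation Property

We now show that symmetry cannot be weakened to democracy in Theorem 3.3(c). In other words, the passage to subsequences in Theorem 3.3(b) is unavoidable.

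**Theorem 4.1.** *There is a Banach space $X$ with a normalized 1-unconditional basis such that:*

(a) *$X$ is not isomorphic to $\ell_1$ and contains no copy of $c_0$;*

(b) *$|\sigma|/36\le\|e_\sigma\|\le|\sigma|$ for every finite $\sigma$;*

(c) *$\kappa(X)\le192$.*

*In particular, every anti-symmetric AVI on a bounded convex subset of $X$ with nonempty interior has a linear fractional representation.*

For each $h\ge2$ we build a finite ordered rooted tree $T_h$ whose leaves all lie at distance $h$ from the root. Leaves have *level* 0, their parents have level 1, and so on. The leaves of $T_2,T_3,\dots$ are numbered consecutively $1,2,\dots$ from left to right. We identify each node $\nu$ with the interval of leaves below it, and put $n_\nu=\min\nu-1$.

Each node carries an integer $D_\nu$, equal to 1 at the roots. A non-leaf node $\nu$ of $T_h$ has $N_\nu$ children $\eta$, where
$$N_\nu=(4^hD_\nu)^2,\qquad c_\nu=(1+2^{h+2})^{n_\nu},\qquad D_\eta=4^hc_\nu D_\nu.\tag{10}$$
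The trees are built depth first, from left to right. Thus $n_\nu$ and $D_\nu$ are known when $\nu$ is reached, and the definition is not circular. Note that $D_\nu\ge D_{\nu'}$ whenever $\nu\subset\nu'$.

Define probability vectors $w_\nu$ by $w_{\{k\}}=e_k$ and $w_\nu=N_\nu^{-1}\sum_\eta w_\eta$, where $\eta$ runs over the children of $\nu$. We also regard them as measures on $\mathbb N$. If $\nu\subset\nu'$, then the restriction of $w_{\nu'}$ to $\nu$ is $w_{\nu'}(\nu)w_\nu$. For a node $\nu'$ of $T_h$, summing level by level gives
$$\sum_{\text{non-leaf }\nu\subset\nu'}w_{\nu'}(\nu)\le h\le2^h.\tag{11}$$

An *atom* at a node $\nu$ of level $r$ is a vector $a$ supported in $\nu$ such that
$$\sum_k|a_k|\le2^r,\qquad|a_k|\le2^rD_\nu w_\nu(k)\quad\forall k\in\nu.\tag{12}$$
Let $X_h$ be the space of vectors supported on the leaves of $T_h$, with the convex hull of the atoms at nodes of $T_h$ as its unit ball. Let $X$ be the $\ell_1$-sum of the spaces $X_h$. A linear map from the finitely supported vectors into a Banach space that is bounded by $C$ on all atoms extends to $X$ with norm at most $C$.

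The unit vectors form a 1-unconditional basis of $X$. If $a$ is an atom at $\nu$ and $\eta$ is a child of $\nu$, then
$$\sum_{k\in\eta}|a_k|\le2^hD_\nu/N_\nu\le1.\tag{13}$$
Thus all coordinates of atoms have modulus at most 1. Since each $e_k$ is an atom, $\|e_k\|=\|e_k^*\|=1$.

**Lemma 4.1.** *If $f\in X^*$ is supported in a non-leaf node $\nu$, then $\|f\|\le4\max_\eta\|f|_\eta\|$, where $\eta$ runs over the children of $\nu$.*

**Proof** Assume that the maximum is 1, so that $|f_k|\le1$ for all $k$. Let $a$ be an atom at $\nu'$. If $\nu'$ is disjoint from $\nu$ or contained in a child of $\nu$, then $|\langle f,a\rangle|\le1$. If $\nu'\supsetneq\nu$, the same bound follows from (13).

It remains to consider $\nu'=\nu$, of level $r$. For a child $\eta$, put $t_\eta=\sum_{k\in\eta}|a_k|$. For $k\in\eta$ we have $|a_k|\le(2/N_\nu)\,2^{r-1}D_\eta w_\eta(k)$. Hence $a|_\eta$ divided by $2^{1-r}t_\eta+2/N_\nu$ is an atom at $\eta$. It follows that
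$$|\langle f,a\rangle|\le\sum_\eta\big(2^{1-r}t_\eta+2/N_\nu\big)\le4.\qquad\square$$

**Proof of Theorem 4.1** (a) If $\nu$ is the root of $T_h$, then $2^hw_\nu$ is an atom. So $\|w_\nu\|\le2^{-h}$, although the coordinates of $w_\nu$ sum to 1. Thus $(e_k)$ is not equivalent to the unit vector basis of $\ell_1$. All normalized unconditional bases of $\ell_1$ are equivalent [9], so $X$ is not isomorphic to $\ell_1$. As an $\ell_1$-sum of finite-dimensional spaces, $X$ has the Schur property, and therefore contains no copy of $c_0$.

(b) Let $\nu$ be a node of level 2 in $T_h$. By (10), its children have equal cardinalities, $w_\nu$ is uniform, and $|\nu|\ge2^hD_\nu n_\nu$. Call $\nu$ *dense* iff $w_\nu(\sigma)\ge(2^hD_\nu)^{-1}$. In that case $|\sigma\cap\nu|\ge n_\nu$.

Let $\sigma_1$ be the part of $\sigma$ in the last dense node, or the empty set if there is none. Let $\sigma_2$ be the part of $\sigma$ in the non-dense nodes of level 2. The remaining elements of $\sigma$ precede the last dense node, so there are at most $|\sigma_1|$ of them. Hence $|\sigma_1|+|\sigma_2|\ge|\sigma|/2$.

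Two applications of Lemma 4.1 give $\|\sum_{k\in\sigma_1}e_k^*\|\le16$. Next, $\sum_{k\in\sigma_2}|a_k|\le2$ for atoms at levels 0 and 1. For an atom at a node $\nu'$ of level at least 2 in $T_h$,
$$\sum_{k\in\sigma_2}|a_k|\le2^hD_{\nu'}\sum_{\nu\subset\nu'\text{ of level }2}\frac{w_{\nu'}(\nu)}{2^hD_\nu}\le1.$$
So the functional $\sum_{k\in\sigma_1\cup\sigma_2}e_k^*$ has norm at most 18. Evaluating it at $e_\sigma$ proves (b).

(c) Let $M$ be anti-symmetric with $\|M\|\le1$. For a leaf $k$ of $T_h$ and $0\le s\le h$, let $\nu_s(k)$ be the node of level $s$ containing $k$, and put
$$g_{k,s}=\sum_{i<\min\nu_s(k)}\langle Me_i,e_k\rangle\,e_i^*.$$
These functionals are coordinate restrictions of $-Me_k$, so $1\ge\|g_{k,0}\|\ge\|g_{k,1}\|\ge\cdots$. For finitely supported $x,y$, anti-symmetry gives
$$\langle Mx,y\rangle=B(x,y)-B(y,x),\qquad\text{where }B(x,y)=\sum_ky_k\langle g_{k,0},x\rangle.$$
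It suffices to write $B(x,y)=\langle Vx,Uy\rangle$ with $\|U\|\le6$ and $\|V\|\le32$. We do this in four steps.

*Step 1: Most of the functionals $g_{k,s}$ are small.* For a node $\nu$ of level $s\ge1$ in $T_h$, let
$$S_\nu=\{k\in\nu:\ \|g_{k,s}\|>2^{2-s}\}.$$
We claim that
$$w_\nu(S_\nu)\le\frac{1}{4^hD_\nu}.\tag{14}$$
The functionals $g_{k,s}$, $k\in\nu$, lie in the unit ball of a space of dimension $n_\nu$. By the usual volume estimate, this ball can be covered by $c_\nu$ sets of diameter at most $2^{-h}$. Partition $S_\nu$ accordingly into at most $c_\nu$ classes.

Suppose that $w_\eta(S)\ge1/D_\eta$ for some class $S$ and some child $\eta$ of $\nu$. Put $\mu=w_\eta|_S/w_\eta(S)$. Then $2^{s-1}\mu$ is an atom at $\eta$. The average $\sum_k\mu_kg_{k,s}$ is a coordinate restriction of $-M\mu$, so its norm is at most $2^{1-s}$. For every $k\in S$ this gives
$$\|g_{k,s}\|\le2^{1-s}+2^{-h}\le2^{2-s},$$
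contrary to the definition of $S_\nu$. All children of $\nu$ have the same $D_\eta$, so each class has $w_\nu$-measure less than $1/D_\eta$. Now (14) follows from (10).

*Step 2: Splitting $B$.* For a leaf $k$ of $T_h$, let $t(k)$ be the least $s\in\{1,\dots,h-1\}$ with $k\in S_{\nu_s(k)}$. If there is no such $s$, let $t(k)=h-1$. Then
$$\|g_{k,s}\|\le2^{2-s}\quad\text{for }0\le s<t(k).\tag{15}$$
For a node $\eta$ of level $l\in\{1,\dots,h-1\}$ in $T_h$ and $k\in\eta$, put $d_{\eta,k}=g_{k,l-1}-g_{k,l}$ if $l\le t(k)$, and $d_{\eta,k}=0$ otherwise. This functional is supported in $\eta$ and is a coordinate restriction of $g_{k,l-1}$. By (15),
$$\|d_{\eta,k}\|\le8\cdot2^{-l},\qquad\|g_{k,t(k)}\|\le8\cdot2^{-t(k)}.\tag{16}$$
Telescoping gives
$$B(x,y)=\sum_ky_k\langle g_{k,t(k)},x\rangle+\sum_\nu\ \sum_{\eta\text{ child of }\nu}\ \sum_{k\in\eta}y_k\langle d_{\eta,k},x\rangle,\tag{17}$$
where $\nu$ runs over all nodes of level at least 2.

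*Step 3: The first sum in* (17). This sum equals $\langle V_0x,U_0y\rangle$, where
$$U_0y=\big(2^{-t(k)}y_k\big)_k,\qquad V_0x=\big(2^{t(k)}\langle g_{k,t(k)},x\rangle\big)_k.$$
By (16), $\|V_0\|\le8$. To bound $U_0$, let $a$ be an atom at a node $\nu'$ of level $r$ in $T_h$. The indices with $t(k)\ge r-1$ contribute at most $2^{1-r}2^r=2$ to $\|U_0a\|_1$. Any other $k\in\nu'$ has $t(k)\le r-2<h-1$, so it belongs to $S_\nu$ for some non-leaf $\nu\subset\nu'$. By (12), (14), and (11), these indices contribute at most
$$2^hD_{\nu'}\sum_{\text{non-leaf }\nu\subset\nu'}\frac{w_{\nu'}(\nu)}{4^hD_\nu}\le1.$$
Hence $U_0:X\to\ell_1$ has norm at most 3.

*Step 4: The second sum in* (17). Fix a node $\nu$ of level $l+1\ge2$. For each child $\eta$, choose a random leaf $k_\eta$ with distribution $w_\eta$ and a uniform random sign $\varepsilon_\eta$, all independently. On the resulting finite probability space $\Omega_\nu$, define
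$$U_\nu y=2^{-l}\sum_\eta\varepsilon_\eta\frac{y_{k_\eta}}{w_\eta(k_\eta)},\qquad V_\nu x=2^l\sum_\eta\varepsilon_\eta\langle d_{\eta,k_\eta},x\rangle.$$
The terms involving two different children have mean zero, so
$$\mathbb E\big[(V_\nu x)(U_\nu y)\big]=\sum_\eta\sum_{k\in\eta}y_k\langle d_{\eta,k},x\rangle.\tag{18}$$
Lemma 4.1 and (16) give $\|V_\nu x\|_{L^\infty}\le32\|x\|$.

Let $a$ be an atom at a node $\nu'$ of level $r$ in $T_h$. We estimate $\sum_\nu\|U_\nu a\|_{L^1}$. Nodes disjoint from $\nu'$ contribute nothing. The triangle inequality gives $\|U_\nu a\|_{L^1}\le2^{-l}\sum_k|a_k|$, so the nodes $\nu\supsetneq\nu'$ contribute at most $\sum_{l\ge r}2^{r-l}\le2$.

If $\nu\subset\nu'$, then for every child $\eta$ of $\nu$ and every $k\in\eta$, (12) yields
$$\frac{|a_k|}{w_\eta(k)}\le\frac{2^hD_{\nu'}w_{\nu'}(\nu)}{N_\nu}.$$
Using the orthogonality of the signs and (10), we get
$$\|U_\nu a\|_{L^1}\le\|U_\nu a\|_{L^2}\le\frac{2^hD_{\nu'}w_{\nu'}(\nu)}{\sqrt{N_\nu}}\le2^{-h}w_{\nu'}(\nu).$$
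By (11), these nodes contribute at most 1. Therefore $\sum_\nu\|U_\nu y\|_{L^1}\le3\|y\|$ for all $y\in X$.

The $\ell_1$-sum of $\ell_1$ and the spaces $L^1(\Omega_\nu)$ is isometric to $\ell_1$. Its dual is the $\ell_\infty$-sum of $\ell_\infty$ and the spaces $L^\infty(\Omega_\nu)$. The operators $U=(U_0,(U_\nu)_\nu)$ and $V=(V_0,(V_\nu)_\nu)$ have norms at most 6 and 32, and (17), (18) give $B(x,y)=\langle Vx,Uy\rangle$. So (5) holds for finitely supported vectors, and by continuity for all vectors. This proves (c). The final assertion follows from Theorem 2.2. □

## 5 Conclusions

Anti-symmetry alone does not characterize the AVIs of linear fractional vector optimization, even with countably many criteria. The missing condition is that the form vanishes on the lineality space when the constraint set is generalized polyhedral. It is the factorization (5) when the constraint set is a bounded convex set with nonempty interior in a Banach space. The factorization is automatic in $\ell_1$, in $c_0$, and in the space of Sect. 4, but in no infinite-dimensional reflexive space with an unconditional basis.

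We do not know whether an infinite-dimensional reflexive space without an unconditional basis can have the representation property. A description of all spaces with an unconditional basis that have this property also remains open.
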